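# Loss of convergence rates: $L^q$ errors of $P$-greedy kernel interpolation on non-Lipschitz domains

Claude

*Autonomous unpublished manuscript*

## Abstract

For kernels with native space $H^\tau(\mathbb R^d)$, the $P$-greedy algorithm keeps its uniform convergence rate on every bounded set. We ask whether it also keeps the faster rates that it has on Lipschitz domains in $L^q$, $1\le q<\infty$. In general it does not.

We prove a sampling inequality for arbitrary bounded measurable sets, with the power function in place of the fill distance. It gives an explicit $L^q$ order for the weak $P$-greedy algorithm. For $d\ge2$ and every weakness parameter $\gamma<1$, this order is the exact worst case over all sets and runs. In $L^2$ and for $d\ge2$, it falls below the optimal order precisely when $\tau>3/2$. In that range there is a compact, disconnected set on which every run, including the exact algorithm, loses a power of the number of points along a subsequence.

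On a planar domain with two quadratic cusps, for $\tau=5/2$ and $\gamma<1$, the worst-case $L^2$ order is $6/5$ instead of $5/4$.

## 1 Introduction

Let $k$ be a strictly positive definite kernel on $\mathbb R^d$. We assume throughout that its reproducing kernel Hilbert space $\mathcal H$, with norm $\|\cdot\|$, is norm equivalent to $H^\tau(\mathbb R^d)$ for some real $\tau>d/2$. The Matérn kernels are the standard examples. We put
$$s:=\tau-d/2,\qquad m:=\lceil s\rceil-1,$$
so that $m$ is the largest integer below $s$.

The kernel interpolant of $f\in\mathcal H$ on a finite set $X$ is its orthogonal projection $\Pi_Xf$ onto $\operatorname{span}\{k(\cdot,x):x\in X\}$. The residuals $f-\Pi_Xf$ are exactly the functions that vanish on $X$. Hence the *power function* and the worst-case $L^q$ error on a measurable set $\tilde\Omega$ are
$$P_X(x)=\sup_{\|f\|\le1,\ f|_X=0}|f(x)|,\qquad e_q(X,\tilde\Omega)=\sup_{\|f\|\le1,\ f|_X=0}\|f\|_{L^q(\tilde\Omega)}.$$

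Wenzel, Santin and Haasdonk (2022) proved that uniform convergence rates survive the passage to an arbitrary subset. In particular, $n$ points selected by the weak $P$-greedy algorithm in any bounded set give a uniform error $O(n^{-s/d})$. On Lipschitz domains the same algorithm is also optimal in $L^q$, where the rate is faster (Wenzel et al., 2021). This raises the question:

> *Are the $L^q$ rates of $P$-greedy interpolation stable under restriction of the domain? If not, which rate survives?*

For $1\le q<\infty$ the answer involves three exponents and their minimum:
$$\theta_0:=s+\frac d{\max\{q,2\}},\qquad \theta_1:=s+\frac{s}{mq},\qquad \theta_2:=m+1+\frac1q,\qquad \theta:=\min\{\theta_0,\theta_1,\theta_2\}.\tag{1}$$
Here $\theta_1:=\infty$ if $m=0$. We write $\mu\in\{1,2,3\}$ for the number of exponents that equal $\theta$.

The Lipschitz rate is $n^{-\theta_0/d}$. We show that the rate on an arbitrary bounded measurable set is $n^{-\theta/d}$, up to a logarithmic factor if $\mu>1$. For $d\ge2$ and every weakness parameter $\gamma<1$, the exponent $\theta$ cannot be improved. For the exact algorithm, $\gamma=1$, we determine when the $L^2$ order can be lost, but not the exact size of the loss.

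The loss comes from thin parts of the domain. There the selected points may lie on or near the zero set of a polynomial of low degree. That polynomial is small enough to be tolerated by the power function, but it is of the critical size on a set of comparatively large measure.

Section 2 collects background material. Section 3 proves the sampling inequality, which does not refer to any algorithm. Section 4 applies it to greedy points and contains the main results, Theorems 6 and 7. Section 5 treats Matérn kernels and a domain with cusps, and Section 6 lists open points.

## 2 Background

Constants $c,C>0$ may change from line to line. They may depend on $k$, $q$ and the diameter of the set under consideration. Further dependence is indicated by subscripts or stated in the text.

### 2.1 Greedy kernel interpolation

Let $\tilde\Omega\subset\mathbb R^d$ be bounded, measurable and infinite. A *run* of the weak $P$-greedy algorithm with parameter $\gamma\in(0,1]$ is any sequence $X_0=\emptyset$, $X_{n+1}=X_n\cup\{x_{n+1}\}$ with $x_{n+1}\in\tilde\Omega$ and
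$$P_{X_n}(x_{n+1})\ge\gamma\sigma_n,\qquad \sigma_n:=\sup_{x\in\tilde\Omega}P_{X_n}(x).$$
The numbers $\sigma_n$ are non-increasing. For $\gamma=1$ the supremum must be attained, which is the case if $\tilde\Omega$ is compact.

Replacing $\mathcal H$ by the native space of the restricted kernel changes neither $P_X$ on $\tilde\Omega$ nor $e_q(X,\tilde\Omega)$ for $X\subset\tilde\Omega$; see Wenzel et al. (2022, Section 2.2). The main theorem of that paper, applied to a cube containing $\tilde\Omega$, gives for every run
$$\sigma_n\le C\gamma^{-2}n^{-s/d},\qquad n\ge1.\tag{2}$$

Conversely, if $\tilde\Omega$ contains a ball, then every set $X$ of at most $n$ points satisfies
$$\sup_{\tilde\Omega}P_X\ge cn^{-s/d},\qquad e_q(X,\tilde\Omega)\ge cn^{-\theta_0/d},\tag{3}$$
with $c$ depending on the ball. This is the usual bump function argument (Novak and Triebel, 2006). Among $2n$ disjoint cubes of side $\asymp n^{-1/d}$ in the ball, $n$ contain no point of $X$. One tests with a bump in one of them, or, for $q<2$, with a sum of bumps in all of them.

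### 2.2 Sobolev spaces and scaling

On cubes we use the Sobolev–Slobodeckij norms. For a fixed cube $U$ and $0<\ell\le1$,
$$\|u(\cdot/\ell)\|_{H^\tau(\mathbb R^d)}\le C\ell^{-s}\|u\|_{H^\tau(\mathbb R^d)},\qquad \sum_{z\in\mathbb Z^d}\|u\|_{H^\tau(z+U)}^2\le C\|u\|_{H^\tau(\mathbb R^d)}^2.\tag{4}$$
If $\|u\|\le1$, the derivatives of $u$ up to order $m$ are uniformly bounded. Those of order $m$ are uniformly Hölder continuous with any fixed exponent $\omega\le s-m$, $\omega<1$. We write $\mathbb P_j$ for the polynomials of total degree at most $j$, and $|A|$ for the Lebesgue measure of $A$.

### 2.3 Related work

The $P$-greedy algorithm was introduced by De Marchi et al. (2005). Santin and Haasdonk (2017) obtained its uniform rate from the reduced basis theory of Binev et al. (2011) and DeVore et al. (2013). Neumayer, Pozharska and Ullrich (2026) extend this transfer to further decay scales, and Neumayer and Ullrich (2026) prove a sharp comparison between optimal points and Gelfand widths. These results concern the uniform norm. On a general set they give the $L^q$ rate $n^{-s/d}$, and $\theta>s$ holds in all cases.

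The closest result in $L^q$ is that of Wenzel et al. (2021). They bound the fill distance of the greedy points and then apply the sampling inequalities of Narcowich et al. (2005) and Wendland and Rieger (2005). This needs a Lipschitz boundary and a cone condition. For freely chosen points, optimal $L^2$ rates are known in great generality (Dolbeault et al., 2023), but this says nothing about $P$-greedy points. We know of no earlier result on the $L^q$ order of these points for general sets.

Several tools below are classical. We use van der Corput's sublevel set estimate (see Carbery et al., 1999) and the embedding of $B^{1/q}_{q,1}$ into the functions of bounded $q$-variation (Peetre, 1976). Stopping a dyadic subdivision once a function resembles a polynomial is a device familiar from Whitney extension theory (Fefferman, 2005). It is also related to Remez inequalities for smooth functions (Yomdin, 2014).

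## 3 Analysis of the error in terms of the power function

In this section $E\subset\mathbb R^d$ is bounded and measurable, $X\subset\mathbb R^d$ is finite, $1\le q<\infty$ and $0<h\le1/2$. We assume
$$P_X\le h^s\ \text{ on }E,\qquad \|f\|\le1,\qquad f|_X=0.\tag{5}$$

### 3.1 Local estimates

Let $V:=[-1,2]^d$ and $U:=(-2,3)^d$. For a dyadic cube $Q=x_Q+\ell[0,1)^d$ with $\ell=2^{-j}$, $j\ge0$, put
$$Q^*:=x_Q+\ell V,\qquad f^Q:=f(x_Q+\ell\,\cdot),\qquad S_Q:=\|f^Q\|_{H^\tau(U)}.$$
We have $S_Q\le C$ for unit cubes. If $\hat Q$ is the parent of $Q$, then $S_Q\le CS_{\hat Q}$. Let $\mathcal D_j$ be the family of dyadic cubes of side $2^{-j}$ that meet $E$.

The bound on the power function can be localized to every scale.

**Lemma 1.** *For every dyadic cube $Q$ of side $\ell\le1$ we have $|f|\le C(h/\ell)^sS_Q$ on $E\cap Q^*$.*

*Proof.* Fix $\chi\in C_c^\infty(U)$ with $\chi=1$ on $V$. The function $u:=(\chi f^Q)((\cdot-x_Q)/\ell)$ vanishes on $X$ and equals $f$ on $Q^*$. By (4), $\|u\|\le C\ell^{-s}S_Q$. Now use $|u|\le P_X\|u\|$. ∎

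Put $\lambda:=1/m$ if $m\ge1$. If $m=0$, fix $\lambda$ so large that $s+s\lambda/q>\theta_0$. In this section we let $\theta_1=s+s\lambda/q$ in both cases, which changes neither $\theta$ nor $\mu$.

**Lemma 2.** *There is $\eta\in(0,1/2]$ with the following property. If $\|u\|_{H^\tau(U)}=1$ and $\operatorname{dist}_{H^\tau(U)}(u,\mathbb P_m)<\eta$, then*
$$|\{y\in V:|u(y)|\le t\}|\le Ct^\lambda\qquad\text{for all }t>0.$$

*Proof.* Let $K$ be the unit sphere of $\mathbb P_m$ in the norm of $H^\tau(U)$. For $p\in K$ of degree $i$ there is a unit vector $e$ such that $\partial_e^ip$ is a nonzero constant. Since $H^\tau(U)\hookrightarrow C^m(\overline U)$, all $u$ in some neighbourhood of $p$ satisfy $|\partial_e^iu|\ge c_p>0$ on $U$.

Finitely many of these neighbourhoods cover $K$. For small $\eta$ they therefore cover its $2\eta$-neighbourhood, which contains every $u$ as in the statement.

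It suffices to consider small $t$. If $i=0$, the sublevel set is then empty. If $1\le i\le m$, van der Corput's estimate states that $|v^{(i)}|\ge c_p$ on an interval implies $|\{|v|\le t\}|\le C_i(t/c_p)^{1/i}$ there. Apply it on the lines parallel to $e$, integrate, and use $t^{1/i}\le t^{1/m}$. ∎

We say that $Q$ is *of polynomial type* if $\operatorname{dist}_{H^\tau(U)}(f^Q,\mathbb P_m)<\eta S_Q$, and *critical* otherwise. By Lemmas 1 and 2, the set $E$ is thin in cubes of polynomial type:
$$|E\cap Q^*|\le C(h/\ell)^{s\lambda}|Q|.\tag{6}$$

To treat the critical cubes we split $f$ by frequency. Let $g_0$ be the part of $f$ with frequencies $|\xi|\le1$, and for $a\ge1$ let $g_a$ be the part with $2^{a-1}<|\xi|\le2^a$. Fix an integer $M>\max\{\tau,m+2+d/2\}$. On level $j$ put $g:=g_0+\dots+g_j$ and
$$\beta_Q:=\|(f-g)^Q\|_{H^\tau(U)}+\|\nabla^M(g^Q)\|_{L^2(U)}.$$

**Lemma 3.** *For $Q\in\mathcal D_j$ we have $\operatorname{dist}_{H^\tau(U)}(f^Q,\mathbb P_{M-1})\le C\beta_Q$. Moreover,*
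$$\Big(\sum_{Q\in\mathcal D_j}|Q|\,\beta_Q^q\Big)^{1/q}\le C2^{-j\theta_0}.$$

*Proof.* The first claim is the Bramble–Hilbert lemma for $g^Q$.

With $\ell=2^{-j}$, the function $(f-g)(\ell\,\cdot)$ has its spectrum in $|\xi|\ge1$, and $g(\ell\,\cdot)$ has its spectrum in $|\xi|\le1$. Hence (4), $M\ge\tau$ and Plancherel's theorem give
$$\sum_{Q\in\mathcal D_j}\beta_Q^2\le C\ell^{2\tau-d}\int|\xi|^{2\tau}|\hat f(\xi)|^2\,d\xi\le C\ell^{2s}.$$
For $q\ge2$ this implies the second claim directly. For $q<2$ use Hölder's inequality and $\#\mathcal D_j\le C\ell^{-d}$. ∎

The next lemma is the main step. It sums the full local norms $S_Q$ over the critical cubes, and it is the source of the exponent $\theta_2$.

**Lemma 4.** *For every $j\ge0$,*
$$T_j:=\Big(\sum_{Q\in\mathcal D_j\text{ critical}}|Q|\,S_Q^q\Big)^{1/q}\le C\sum_{a=0}^j2^{-a\theta_0-(j-a)\theta_2}.$$

*Proof.* Let $\ell=2^{-j}$. By Lemma 3, the cubes with $\beta_Q\ge\eta S_Q/2$ contribute at most $C2^{-j\theta_0}$. For any other critical cube, $u:=g^Q/S_Q$ satisfies
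$$\|u\|_{H^M(U)}\le C,\qquad \operatorname{dist}_{H^\tau(U)}(u,\mathbb P_m)\ge\eta/2.$$
The set of all functions with these two properties is bounded in $C^{m+2}(\overline U)$ and precompact in $H^\tau(U)\cap C^{m+1}(\overline U)$. It has no limit point in $\mathbb P_m$. Therefore $\sup_U|\nabla^{m+1}u|\ge c$.

By the $C^{m+2}$ bound, there are a multi-index $\alpha$ with $|\alpha|=m$, a direction $i$, and a subset of $U$ of measure at least $c$ on which $|\partial_i\partial^\alpha u|\ge c$ and $|\partial^\alpha u|\le C$. Scale back and write $v_\alpha:=\partial^\alpha g$. On a subset of $x_Q+\ell U$ of measure at least $c|Q|$ we obtain
$$S_Q\le C\ell^{m+1}|\partial_iv_\alpha|,\qquad |v_\alpha|\le C\ell\,|\partial_iv_\alpha|.$$

The cubes $x_Q+\ell U$ have bounded overlap. They lie in a closed axis-parallel cube $B$ whose side is at least one and depends only on $\operatorname{diam}E$. So the sum of $|Q|S_Q^q$ over the cubes under consideration is at most
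$$C\ell^{(m+1)q}\sum_{\alpha,i}\int_{B\cap\{|v_\alpha|\le C\ell|\partial_iv_\alpha|\}}|\partial_iv_\alpha|^q\le C\ell^{q\theta_2}\sum_{\alpha,i}\int\|\partial_iv_\alpha\|_{V_q}^q\,dx'.\tag{7}$$
Here we applied Lemma A(i) from the appendix on each segment of $B$ in direction $i$. The symbol $\|\cdot\|_{V_q}$ is the $q$-variation norm on that segment, and $x'$ denotes the other variables.

For each fixed order $r$ we have $\|\nabla^rg_a\|_{L^q(B)}\le C2^{a(r-\theta_0)}$. This follows from Nikolskii's inequality if $q\ge2$, and from Hölder's inequality if $q<2$. Apply Lemma A(ii) with $\varepsilon=2^{-a}$ to each $\partial_i\partial^\alpha g_a$. Minkowski's inequality then gives
$$\Big(\int\|\partial_iv_\alpha\|_{V_q}^q\,dx'\Big)^{1/q}\le C\sum_{a=0}^j2^{a(m+1+1/q-\theta_0)}=C\sum_{a=0}^j2^{a(\theta_2-\theta_0)}.$$
Inserting this into (7) proves the claim. ∎

### 3.2 A sampling inequality for arbitrary sets

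**Theorem 5.** *Let $E\subset\mathbb R^d$ be bounded and measurable, $X\subset\mathbb R^d$ finite, $1\le q<\infty$ and $0<h\le1/2$. If $P_X\le h^s$ on $E$, then*
$$e_q(X,E)\le Ch^\theta\,|\log h|^{\mu-1}.$$
*The constant depends on $E$ only through its diameter.*

*Proof.* Let $f$ satisfy (5), and choose $J\ge1$ with $2^{-J-1}<h\le2^{-J}$. For $x\in E$ consider the dyadic cubes of sides $1,\frac12,\dots,2^{-J}$ that contain $x$.

If all of them are critical, we use $|f(x)|\le CS_Q$ for the smallest one. These points contribute at most $CT_J^q$ to $\int_E|f|^q$.

Otherwise let $Q\in\mathcal D_j$ be the largest one of polynomial type. Lemma 1 and (6) give
$$\int_{E\cap Q}|f|^q\le C2^{-(J-j)(sq+s\lambda)}|Q|S_Q^q=C2^{-(J-j)q\theta_1}|Q|S_Q^q.$$
If $j\ge1$, the parent $\hat Q$ is critical and $S_Q\le CS_{\hat Q}$. Hence the sum of $|Q|S_Q^q$ over these cubes of level $j$ is at most $CT_{j-1}^q$. For $j=0$ it is at most $C$.

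Let $\mathcal J$ consist of $J$ and of the levels $j\le J$ for which $\mathcal D_j$ contains a cube of polynomial type. Lemma 4 yields
$$\|f\|_{L^q(E)}\le C\sum_{j\in\mathcal J}\ \sum_{a=0}^j2^{-a\theta_0-(j-a)\theta_2-(J-j)\theta_1}.\tag{8}$$
The nonnegative integers $a$, $j-a$ and $J-j$ add up to $J$. After extracting the factor $2^{-J\theta}$, the sum is geometric in each of them whose exponent exceeds $\theta$. It is therefore at most $C2^{-J\theta}J^{\mu-1}$. ∎

## 4 $P$-greedy interpolation on arbitrary domains

In the constructions below we write $x=(x',y)\in\mathbb R^{d-1}\times\mathbb R$ with $d\ge2$. For $\nu\ge2$ we use the pairwise disjoint slabs
$$\Sigma_\nu:=(0,1)^{d-1}\times\{|y-2^{-\nu}|<2^{-\nu-2}\}.$$
We fix $\chi_\nu\in C_c^\infty(\Sigma_\nu)$ with $\chi_\nu=1$ on $[\frac18,\frac78]^{d-1}\times\{|y-2^{-\nu}|\le2^{-\nu-3}\}$. Constants $c_\nu,C_\nu$ may depend on $\nu$, but not on the small parameters chosen afterwards.

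### 4.1 Main result

**Theorem 6.** *Let $\theta$ and $\mu$ be as in (1).*

1. *For every bounded, measurable, infinite set $\tilde\Omega\subset\mathbb R^d$, every $\gamma\in(0,1]$, every run and every $1\le q<\infty$,*
$$e_q(X_n,\tilde\Omega)\le C_\gamma\,n^{-\theta/d}(\log n)^{\mu-1},\qquad n\ge2.$$
2. *Let $d\ge2$. There is a bounded, open, connected set $\tilde\Omega$ on which, for every $\gamma\in(0,1)$, some run satisfies*
$$\liminf_{n\to\infty}\frac{\log(1/e_q(X_n,\tilde\Omega))}{\log n}=\frac\theta d\qquad\text{for all }1\le q<\infty.$$

*Proof.* Part 1 follows from (2) and Theorem 5 with $h=C_\gamma n^{-1/d}$. The finitely many $n$ with $h>1/2$ are absorbed in the constant.

*The domain.* For $\nu\ge2$ choose $j_\nu\in\{m,m+1\}\setminus\{0\}$, taking each admissible value infinitely often. Choose $s_\nu\in(m,s)$ with $s_\nu\to s$, and put $r_\nu:=\min\{j_\nu,s_\nu\}$. Let $0<W_\nu\le2^{-\nu-3}/(m+2)$, to be fixed later, and put $y_{\nu,i}:=2^{-\nu}+iW_\nu$ for $0\le i<j_\nu$.

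Let $\tilde\Omega$ be the union of the cube $(-1,0)\times(0,1)^{d-1}$ and the thin plates
$$(-1,1)\times(0,1)^{d-2}\times\{|y-y_{\nu,i}|<W_\nu/\nu\},\qquad \nu\ge2,\quad 0\le i<j_\nu.$$
This set is open and connected. The slab $\Sigma_\nu$ meets only the plates with index $\nu$.

*The run.* Let $\|u\|\le1$ and $(x',y)\in\tilde\Omega\cap\Sigma_\nu$. On an interval containing the plates with index $\nu$, Taylor's theorem approximates $u(x',\cdot)$ by a polynomial of degree less than $j_\nu$, with error at most $C_\nu W_\nu^{r_\nu}$. The Lebesgue function of the nodes $y_{\nu,i}$ equals one at the nodes, so it is at most $1+C/\nu$ on the plates. Taking the supremum over $u$ with $u|_X=0$, we get for every finite $X$
$$P_X(x',y)\le(1+C/\nu)\max_iP_X(x',y_{\nu,i})+C_\nu W_\nu^{r_\nu}.\tag{9}$$
With this constant $C_\nu$, put $t_\nu:=\nu C_\nu W_\nu^{r_\nu}$. Given $\gamma<1$, choose $\nu_0$ such that $\frac{1+\gamma}2-\frac1{\nu_0}\ge\gamma(1+C/\nu_0)$.

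In each step take $x\in\tilde\Omega$ with $P_{X_n}(x)\ge\frac{1+\gamma}2\sigma_n$. If $x=(x',y)\in\Sigma_\nu$ for some $\nu\ge\nu_0$ with $\sigma_n\ge t_\nu$, replace $x$ by the point $(x',y_{\nu,i})$ with the largest power function value. By (9), this defines a run with parameter $\gamma$.

*The error.* For $\nu\ge\nu_0$ let $n_\nu$ be the first index with $\sigma_{n_\nu}<t_\nu$. All points of $X_{n_\nu}\cap\Sigma_\nu$ lie on the planes $y=y_{\nu,i}$. Hence
$$f_\nu(x):=\chi_\nu(x)\prod_{i<j_\nu}(y-y_{\nu,i})$$
vanishes on $X_{n_\nu}$. We have $\|f_\nu\|\le C_\nu$, and $|f_\nu|\ge c_\nu W_\nu^{j_\nu}$ on a subset of $\tilde\Omega$ of measure at least $c_\nu W_\nu$. Together with (3), this gives
$$e_q(X_{n_\nu},\tilde\Omega)\ge c_\nu W_\nu^{j_\nu+1/q},\qquad cn_\nu^{-s/d}\le\nu C_\nu W_\nu^{r_\nu},$$
where $c_\nu$ can be taken independent of $q$.

Now choose $W_\nu$ so small that $\log\nu$, $|\log c_\nu|$ and $|\log C_\nu|$ are $o(|\log W_\nu|)$. Then $n_\nu\to\infty$ and
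$$\frac{\log(1/e_q(X_{n_\nu},\tilde\Omega))}{\log n_\nu}\le\frac{s\,(j_\nu+1/q)}{d\,r_\nu}+o(1).$$
The right-hand side tends to $\theta_1/d$ along $j_\nu=m$, and to $\theta_2/d$ along $j_\nu=m+1$. By (3), the lower limit is also at most $\theta_0/d$. Part 1 gives the reverse inequality. ∎

### 4.2 A loss that no run can avoid

The previous construction uses the freedom of a weak algorithm. In $L^2$, where $\theta_0=\tau$, a loss can also be forced on every run. The idea is to build the set from many small boxes, each of which receives too few points.

**Theorem 7.** *Let $d\ge2$ and $\tau>3/2$. There are $\delta>0$ and a compact set $\tilde\Omega$, equal to the closure of its interior but not connected, with the following property. For every $\gamma\in(0,1]$ and every run,*
$$e_2(X_n,\tilde\Omega)\ge n^{-\tau/d+\delta}\qquad\text{for infinitely many }n.$$

*Proof.* Put $\omega:=s-m$. We distinguish two cases.

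- **Case A:** $\tau>m+3/2$. Put $j:=m+1$.
- **Case B:** $\tau\le m+3/2$. Then necessarily $m\ge1$, $d=2$ and $0<\omega\le1/2$. Put $j:=m$.

*The set.* For each $\nu\ge2$ let $H=H_\nu\le2^{-\nu-3}$ be small, and put $w:=H^{\tau-j+1/2}$. Define
$$\rho:=w,\quad \Delta:=w^{s'}\quad\text{in Case A},\qquad\qquad \rho:=wH^{-\omega/m},\quad\Delta:=w^m\quad\text{in Case B}.$$
The number $s'\in(m,s)$ will be fixed in Step 3. In both cases $w\le\rho$, and $\rho/H$ is a positive power of $H$. We take $H$ so small that $\rho\le H/8$.

Let $Z:=(H\mathbb Z^{d-1}\cap[\frac14,\frac34]^{d-1})\times\{2^{-\nu}\}$, so that $N:=\#Z\asymp H^{1-d}$. Put
$$B_z:=z+[-\rho,\rho]^{d-1}\times[-w,w],\qquad F_\nu:=\bigcup_{z\in Z}B_z.$$
Let $\tilde\Omega$ be the closure of the union of $[-1,0]\times[0,1]^{d-1}$ and all $F_\nu$. Then $\tilde\Omega\cap\Sigma_\nu=F_\nu$. Fix a run, and let $D:=\dim\mathbb P_{j-1}$.

*Step 1: few points per box.* We claim that there is a constant $K_\gamma$ such that the following holds for all large $\nu$. If $\sigma_i\ge K_\gamma\Delta$ for all $i<n$, then no box $B_z\subset F_\nu$ contains more than $D$ points of $X_n$.

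Suppose that $B_z$ contains the points $\xi_b:=x_{i_b+1}$, where $i_0<\dots<i_D<n$. Let $u_b$ be the function of norm one that vanishes on $X_{i_b}$ and satisfies $u_b(\xi_b)=P_{X_{i_b}}(\xi_b)$. Then $|u_b|\le\sigma_{i_b}$ on $\tilde\Omega$.

The matrix $(u_a(\xi_b)/\sigma_{i_a})_{a,b}$ is triangular, with entries of modulus at most one and diagonal entries at least $\gamma$. Its inverse is therefore bounded in terms of $\gamma$ and $D$. There is a nonzero combination of the $D+1$ point evaluations at the $\xi_b$ that annihilates $\mathbb P_{j-1}$. Apply the matrix to its coefficient vector. For some $a$, with $u:=u_a$ and $\sigma:=\sigma_{i_a}$, we obtain
$$\operatorname{dist}_{L^\infty(B_z)}(u,\mathbb P_{j-1})\ge c_\gamma\sigma.\tag{10}$$

In Case A, Taylor's theorem bounds the left-hand side by $Cw^{s'}=C\Delta$.

In Case B, it is bounded by $C\sum_{|\alpha|=m}\rho^{\alpha_1}w^{\alpha_2}\sup_{B_z}|\partial^\alpha u|$. The term with $\alpha_1=0$ is at most $Cw^m$. For $\alpha_1\ge1$, form the difference quotient of order $\alpha$ at $z$ with horizontal step $\pm H$ and vertical step $w/m$. For a suitable sign, all its nodes lie in $F_\nu$. It is an average of $\partial^\alpha u$ over points within distance $CH$ of $z$, and $\partial^\alpha u$ is Hölder continuous with exponent $\omega$. Thus
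$$\sup_{B_z}|\partial^\alpha u|\le C\sigma H^{-\alpha_1}w^{-\alpha_2}+CH^\omega.$$
Since $w\le\rho\le H$ and $\rho^mH^\omega=w^m$, the left-hand side of (10) is at most $C\sigma\rho/H+C\Delta$.

For large $\nu$, the term $C\sigma\rho/H$ is absorbed by the right-hand side of (10). In both cases $\sigma\le C_\gamma\Delta$, which proves the claim for any $K_\gamma>C_\gamma$.

*Step 2: a function that the points miss.* Let $n_\nu$ be the first index with $\sigma_{n_\nu}<K_\gamma\Delta$. For large $\nu$, the set $X_{n_\nu}$ has at most $DN$ points in $\Sigma_\nu$. Fix $\phi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\phi=1$ on $[-\frac18,\frac18]^d$, and consider
$$f(x)=A\,\chi_\nu(x)(y-2^{-\nu})^j+\sum_{z\in Z}\phi\Big(\frac{x-z}H\Big)\sum_{|\alpha|<j}A_{z,\alpha}(x-z)^\alpha.$$
These functions are supported in $\Sigma_\nu$ and depend on $DN+1$ coefficients. Some nonzero choice of coefficients therefore gives $f|_{X_{n_\nu}}=0$.

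The bumps have disjoint supports. Applying (4) and bounding the $H^\tau$ norm of the rescaled sum by its $H^M$ norm, we get
$$\|f\|^2\le C_\nu A^2+CH^{-2s}\sum_{z,\alpha}A_{z,\alpha}^2H^{2|\alpha|}.$$
On each $B_z$ the function $f$ is a polynomial. The linear independence of the monomials, together with $\rho\ge w$, gives
$$\|f\|_{L^2(F_\nu)}^2\ge c\rho^{d-1}w\Big(NA^2w^{2j}+\sum_{z,\alpha}A_{z,\alpha}^2w^{2|\alpha|}\Big).$$
Comparing the two estimates term by term,
$$e_2(X_{n_\nu},\tilde\Omega)^2\ge c_\nu\,\rho^{d-1}w\,\min\big\{H^{1-d}w^{2j},\ H^{2s}(w/H)^{2j-2}\big\}.\tag{11}$$
By the choice of $w$, the two entries of the minimum are equal.

*Step 3: the exponents.* In Case A, the right-hand side of (11) is $c_\nu w^{2\tau}(H/w)^{2\omega}$, and $H/w$ is a fixed negative power of $w$. We choose $s'$ so close to $s$ that this expression equals $c_\nu\Delta^{2\tau/s}$ times a negative power of $H$.

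In Case B, the right-hand side of (11) is
$$c_\nu w^{2m+2}H^{-s/m}=c_\nu\Delta^{2\tau/s}H^{\omega(2\omega+3)/s-s/m}.$$
The last exponent is negative, because
$$s^2-m\omega(2\omega+3)=m^2+\omega^2-m\omega(2\omega+1)\ge m^2+\omega^2-m>0.$$

In both cases there is thus $\varepsilon\in(0,\tau/s)$, independent of $\nu$ and of the run, with $e_2(X_{n_\nu},\tilde\Omega)\ge c_\nu\Delta^{\tau/s-\varepsilon}$. Choose $H_\nu$ so small that $c_\nu\ge\Delta^{\varepsilon/2}$. By (3) we have $\Delta\ge c_\gamma n_\nu^{-s/d}$. Hence $n_\nu\to\infty$, and the theorem follows with $\delta=\varepsilon s/(4d)$. ∎

### 4.3 Applications

#### 4.3.1 Stability of the $L^2$ order

**Corollary 8.** *Fix any $\gamma\in(0,1]$. The following are equivalent.*

1. *On every bounded, measurable, infinite set, every run satisfies $e_2(X_n,\tilde\Omega)=O(n^{-\tau/d+\varepsilon})$ for all $\varepsilon>0$.*
2. *Either $d=1$, or $d=2$ and $\tau\le3/2$.*

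*Proof.* If $d=1$, then $\theta_1,\theta_2\ge s+1/2=\tau$. If $d=2$ and $\tau\le3/2$, then $m=0$ and $\theta_2=3/2\ge\tau$. In both cases $\theta=\tau$, and Theorem 6 applies. Since $\tau>d/2$, all other cases are covered by Theorem 7. ∎

#### 4.3.2 Freely chosen points

The loss is caused by the selection rule, and other points in the same set avoid it. We include the standard local polynomial argument for comparison.

**Proposition 9.** *For every bounded measurable $\tilde\Omega$ and every $n\ge1$ there is a set $X\subset\tilde\Omega$ of at most $n$ points with $e_q(X,\tilde\Omega)\le Cn^{-\theta_0/d}$ for all $1\le q<\infty$.*

*Proof.* Use the notation of Section 3 with $E=\tilde\Omega$. For $Q\in\mathcal D_j$ take a basis of the restrictions of $\mathbb P_{M-1}$ to $\tilde\Omega\cap Q$. Choose points in $\tilde\Omega\cap Q$ whose Vandermonde determinant is at least half the supremum in modulus. By Cramer's rule, their Lagrange polynomials are bounded by $2$ on $\tilde\Omega\cap Q$.

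If $f$ vanishes at these points, then Lemma 3 gives
$$\sup_{\tilde\Omega\cap Q}|f|\le C\operatorname{dist}_{L^\infty(Q)}(f,\mathbb P_{M-1})\le C\beta_Q.$$
The proof of that lemma used only $\|f\|\le1$. Summing over $Q$ gives the error $C2^{-j\theta_0}$ with at most $C2^{jd}$ points. Take $j$ as large as the budget $n$ permits. ∎

#### 4.3.3 Thick sets with rough boundary

A rough boundary alone causes no loss.

**Proposition 10.** *Let $\tilde\Omega$ be nonempty, bounded and measurable, with $|\tilde\Omega\cap B(x,r)|\ge c_0r^d$ for some $c_0>0$, all $x\in\tilde\Omega$ and all $0<r\le1$. Then every run satisfies $e_q(X_n,\tilde\Omega)\le C_{\gamma,c_0}n^{-\theta_0/d}$ for $1\le q<\infty$.*

*Proof.* Assume (5) with $E=\tilde\Omega$ and $h=C_\gamma n^{-1/d}$. For a large constant $K$ and large $n$, choose a level $j$ with $Kh\le2^{-j}<2Kh$.

For $Q\in\mathcal D_j$, Lemma 3 provides $p\in\mathbb P_{M-1}$ with $\|f^Q-p\|_{H^\tau(U)}\le C\beta_Q$. The rescaled copy $G\subset V$ of $\tilde\Omega\cap Q^*$ has measure at least $c_0$. The Remez inequality of Brudnyi and Ganzburg (1973) therefore gives $\|p\|_{H^\tau(U)}\le C_{c_0}\sup_G|p|$. By Lemma 1,
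$$S_Q\le C_{c_0}(\beta_Q+K^{-s}S_Q).$$
For large $K$ this yields $\sup_Q|f|\le CS_Q\le C_{c_0}\beta_Q$. Lemma 3 finishes the proof. ∎

## 5 Examples

### 5.1 Matérn kernels

The table lists orders in $n$ for some common kernels, where $r$ is the Euclidean distance. The last column is the exact worst-case order over all sets and runs for any fixed $\gamma<1$.

| Kernel | $d$ | $\tau$ | uniform order | optimal $L^2$ order | worst-case $P$-greedy $L^2$ order |
|---|---|---|---|---|---|
| $e^{-r}$ | 2 | 3/2 | 1/4 | 3/4 | 3/4 |
| $(1+r)e^{-r}$ | 2 | 5/2 | 3/4 | 5/4 | 9/8 |
| $(1+r+r^2/3)e^{-r}$ | 2 | 7/2 | 5/4 | 7/4 | 25/16 |
| $e^{-r}$ | 3 | 2 | 1/6 | 2/3 | 1/2 |

### 5.2 A domain with two cusps

Wenzel et al. (2022) illustrate the stability of the uniform rate on
$$\tilde\Omega:=\{x\in[0,1]^2:\|x\|_2>1\},$$
using among others the linear Matérn kernel, for which $\tau=5/2$. For the weak algorithm, the $L^2$ order can be lost already in this example.

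**Theorem 11.** *Let $d=2$, $\tau=5/2$ and $\gamma\in(0,1)$. Every run on this domain satisfies*
$$e_2(X_n,\tilde\Omega)\le C_\gamma n^{-6/5}\log n,\qquad n\ge2,$$
*and some run satisfies $e_2(X_n,\tilde\Omega)\ge c_\gamma n^{-6/5}$ for all $n\ge1$.*

*Proof.* In the coordinates $t=x_1$, $y=1-x_2$ we have
$$\tilde\Omega=\{0<t\le1,\ 0\le y<\psi(t)\},\qquad \psi(t):=1-\sqrt{1-t^2}\in[t^2/2,\,t^2].$$

*Upper bound.* We have $|\tilde\Omega\cap B(x,r)|\ge cr^3$ for all $x\in\tilde\Omega$ and $r\le1$. Indeed, near the tip $t=0$ and for small $r$, this intersection contains a rectangle of width $r/4$ and height at least $r^2/32$. The other tip is symmetric, and away from the tips a cone condition holds.

Here $s=3/2$, $m=1$, $\theta_0=\theta_2=5/2$ and $\theta_1=9/4$. If $\mathcal D_j$ contains a cube of polynomial type, then (6) gives $2^{-3j}\le C2^{-3(J-j)/2}2^{-2j}$. Hence $J-j\le2J/5+C$ for all $j\in\mathcal J$, and (8) becomes
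$$\|f\|_{L^2(\tilde\Omega)}\le CJ\,2^{-5J/2}\sum_{j\in\mathcal J}2^{(J-j)/4}\le CJ\,2^{-12J/5}.$$
By (2) we may take $2^{-J}\asymp n^{-1/2}$.

*Lower bound.* Put $L_n:=(\sigma_n/\sigma_0)^{2/5}\le1$. Let $\|u\|\le1$ and $u|_{X_n}=0$. At the points $(L_n,0)$ and $(L_n,L_n^2/4)$ of $\tilde\Omega$ we have $|u|\le\sigma_0L_n^{5/2}$. The mean value theorem and the $\frac12$-Hölder continuity of $\nabla u$ give $|\partial_yu|\le CL_n^{1/2}$ on $[0,L_n]^2$. Consequently, for $0<\delta<1$,
$$P_{X_n}(t,0)\ge P_{X_n}(t,y)-C\delta^2\sigma_n\qquad\text{if }(t,y)\in\tilde\Omega\text{ and }t\le\delta L_n.$$
Fix $\delta$ with $C\delta^2\le(1-\gamma)/2$. In each step take a point $(t,y)$ with $P_{X_n}(t,y)\ge\frac{1+\gamma}2\sigma_n$, and replace it by $(t,0)$ if $t\le\delta L_n$. This is a run with parameter $\gamma$.

Since $L_n$ is non-increasing, all points of $X_n$ with $t\le r:=\delta L_n$ lie on $y=0$. Take $\chi\in C_c^\infty((-1,1)^2)$ with $\chi=1$ on $[0,\frac12]^2$. Then $f(t,y):=y\,\chi(t/r,y/r)$ vanishes on $X_n$, and
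$$\|f\|\le Cr^{-1/2},\qquad \|f\|_{L^2(\tilde\Omega)}^2\ge\int_0^{r/2}\!\!\int_0^{t^2/2}y^2\,dy\,dt=cr^7.$$
By (3), $e_2(X_n,\tilde\Omega)\ge cr^4\ge c_\gamma\sigma_n^{8/5}\ge c_\gamma n^{-6/5}$. ∎

## 6 Conclusion

On every bounded measurable set, a uniform bound for the power function implies a strictly better bound in $L^q$, $q<\infty$. In general, however, it does not imply the bound known for Lipschitz domains. For $d\ge2$ and $\gamma<1$, the worst-case $P$-greedy order is exactly $\theta/d$. In $L^2$ the optimal order is stable only for $d=1$, or for $d=2$ and $\tau\le3/2$, and this dichotomy includes the exact algorithm.

Two questions about $\gamma=1$ remain open. We do not know whether the exact algorithm can be as slow as the bound of Theorem 6 allows. We also do not know whether its loss occurs on a connected domain such as the one in Section 5.2.

## A Technical lemma

Let $I$ be a compact interval of length at least one, and let $1\le q<\infty$. The $q$-variation norm of a function $u$ on $I$ is
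$$\|u\|_{V_q}:=\sup_I|u|+\sup_{t_0<\dots<t_N}\Big(\sum_i|u(t_{i+1})-u(t_i)|^q\Big)^{1/q}.$$

**Lemma A.** *Let $u,v\in C^1(I)$. With $C$ depending only on $q$, the following hold.*

*(i) For every $\delta>0$,*
$$\int_{\{|v|\le\delta|v'|\}}|v'|^q\le C\delta\,\|v'\|_{V_q}^q.$$

*(ii) For every $0<\varepsilon\le1$,*
$$\|u\|_{V_q}\le C\big(\varepsilon^{-1/q}\|u\|_{L^q(I)}+\varepsilon^{1-1/q}\|u'\|_{L^q(I)}\big).$$

*Proof.* (i) For $t\in2^{\mathbb Z}$ let $\mathcal A_t$ be the family of components of $\{|v'|>t/2\}$ on which $|v'|$ reaches a value of at least $t$. On each $A\in\mathcal A_t$ the function $v$ is monotone with $|v'|>t/2$. Hence $|A\cap\{|v|\le2\delta t\}|\le8\delta$. These sets cover all points with $t\le|v'|<2t$ and $|v|\le\delta|v'|$, so the integral is at most
$$8\delta\sum_t(2t)^q\,\#\mathcal A_t.$$

The terms with $A=I$ have $t\le\sup|v'|$ and form a geometric series. Every other $A\in\mathcal A_t$ contains an open interval on which $t/2<|v'|<t$, and at whose endpoints $|v'|$ takes the values $t/2$ and $t$. These intervals are pairwise disjoint, over all $t$ and $A$. The sum of $(t/2)^q$ over them is therefore at most $\|v'\|_{V_q}^q$.

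(ii) Split $I$ into intervals $I_l$ with lengths between $\varepsilon/2$ and $\varepsilon$. By Hölder's inequality,
$$b_l:=\sup_{I_l}|u|+\int_{I_l}|u'|\le C\big(\varepsilon^{-1/q}\|u\|_{L^q(I_l)}+\varepsilon^{1-1/q}\|u'\|_{L^q(I_l)}\big).$$
Given a partition, the $q$-th powers of the increments inside one $I_l$ add up to at most $b_l^q$. An increment from $I_l$ to a different interval $I_{l'}$ is at most $b_l+b_{l'}$, and each index occurs in at most two such increments. Thus $\|u\|_{V_q}^q\le C\sum_lb_l^q$, which proves the claim. ∎
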